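\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\hA}{\hat A}
\newcommand{\hS}{\hat S}
\newcommand{\res}{\operatorname{res}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\remarks}{\noindent\textbf{Remarks.} }

\title{Last-Iterate Convergence Rates of the\\ Generalized Matrix Splitting Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Generalized Matrix Splitting Algorithm (GMSA) of Yuan, Zheng, Shen and Ghanem minimizes a convex quadratic plus a separable convex function, and it contains cyclic coordinate descent and projected over-relaxation. Its global convergence theorem shows that the optimality residual tends to zero, but gives a rate only for the best of the first $k$ iterates. We prove rates of optimal order for the last iterate under the same hypotheses. The residual is $o(k^{-1/2})$ whenever the objective is bounded below. For bounded iterates it is $\mathcal{O}(1/k)$, where the known complexity bounds give $\mathcal{O}(k^{-1/2})$. No error bound or strong convexity is used, and the constants depend only on the dimension $n$ and the relaxation parameter. We also prove a dimension-free rate $k^{-(1+\beta)/2}$, with an explicit $\beta>0$ determined by the skew part of the splitting. Finally, we construct instances which show that the order of $\beta$ is correct for large skew parts, and that the constant of the $1/k$ rate must be at least exponential in $n$. For consistently ordered matrices this constant is polynomial.
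\end{abstract}

\section{Introduction}

We study the composite problem
\begin{equation}\label{eq:main}
\min_{x\in\R^n}~f(x)\triangleq q(x)+h(x),\qquad q(x)=\tfrac12x^TAx+b^Tx,\qquad h(x)=\textstyle\sum_{i=1}^n h_i(x_i),
\end{equation}
where $A$ is symmetric positive semidefinite and each $h_i:\R\to\R\cup\{+\infty\}$ is closed, proper and convex. Nonnegative least squares, the Lasso and the dual of the support vector machine have this form.

Yuan, Zheng, Shen and Ghanem \cite{YZSG} solve (\ref{eq:main}) by GMSA, a proximal version of the Gauss-Seidel and Successive Over-Relaxation methods. The step $d^k=x^{k+1}-x^k$ of this method controls the distance from $0$ to $\partial f(x^{k+1})$. Their global convergence theorem \cite[Theorem 1]{YZSG} shows that $d^k\to0$ when $f$ is bounded below, and its proof gives $\min_{i<k}\|d^i\|^2=\mathcal{O}(1/k)$. For bounded iterates they obtain $f(x^k)-f^*=\mathcal{O}(1/k)$ \cite[Theorem 3]{YZSG}. Their linear rates \cite[Theorems 2 and 4]{YZSG} require an error bound or strong convexity.

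Other analyses of cyclic methods fall into the same two groups. Linear rates depend on an error bound or growth constant of the instance \cite{LT93,WL14}. The sharpest ones are due to Gladin and Ibodova \cite{GI26} and to Park \cite{Park}, who identifies the exact contraction factor of one sweep. Such factors can be arbitrarily close to one even for a fixed $2\times2$ matrix \cite[Theorem 4]{GI26}. Rates that are uniform over instances have the form $f(x^k)-f^*=\mathcal{O}(R^2/k)$, where $R$ bounds the distance to a solution \cite{BT13,SH15,KGHN}. By a standard argument \cite{Nes12}, they give a residual $\mathcal{O}(R/k)$ at the \emph{best} iterate. At the \emph{last} iterate they give only $\mathcal{O}(R/\sqrt k)$, and they give no rate if no minimizer exists. We know of no better uniform last-iterate rate for (\ref{eq:main}).

For the proximal gradient method there is no such gap, because the iteration map is nonexpansive and the step lengths decrease \cite{DY16}. For $h=0$, a Gauss-Seidel sweep is a product of orthogonal projections, and spectral methods apply \cite{BS16}. Kamri et al.\ \cite{KGHN} bound the gradient norm for smooth problems with two blocks. The general case behaves differently: we shall see that a late step of GMSA can be longer than the first step by a factor exponential in $n$.

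\medskip\noindent\textbf{Contributions.}
\textbf{(i)} We strengthen Theorems 1 and 3 of \cite{YZSG} without changing the algorithm or adding hypotheses (see Section \ref{sect:alg}). With the constants $K,\beta,\Theta$ defined in (\ref{eq:const}) and (\ref{eq:Theta}), every run satisfies
\begin{equation}\label{eq:headline}
f(x^{k-1})-f(x^k)\le\psi(k)\,[f(x^0)-f(x^k)],\qquad
\psi(k)\triangleq\min\Big\{2\Big(\frac{K+1}{K+k}\Big)^{\beta},~\frac{\Theta}{k}\Big\}.
\end{equation}
Here $\Theta$ is bounded in terms of $n$ and the relaxation parameter alone. It follows that the last residual is $o(k^{-1/2})$ if $f$ is bounded below, and $\mathcal{O}(R/k)$ if the iterates are bounded.
\textbf{(ii)} We reduce $\Theta$ to a polynomial for consistently ordered matrices, and we extend the rates to non-quadratic problems and varying block orders (see Section \ref{sect:ext}).
\textbf{(iii)} We prove lower bounds for both terms of $\psi$ (see Section \ref{sect:lower}). The best dimension-free exponent has order $1/K$, and $\Theta$ must grow at least exponentially with $n$ even when $K$ is bounded.

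\medskip\noindent\textbf{Notation.} The symbol $\|\cdot\|$ stands for the Euclidean and spectral norms, and $\|x\|_P^2=x^TPx$ for $P\succeq0$. We write $A=L+D+L^T$, with $D$ diagonal and $L$ strictly lower triangular, and $t_+=\max(t,0)$. The starting point $x^0$ lies in $\dom h$. We abbreviate
\[
d^k\triangleq x^{k+1}-x^k,\qquad f^k\triangleq f(x^k),\qquad f^*\triangleq\inf f,\qquad u^k\triangleq f^k-f^*.
\]

\section{The Algorithm and Its Last Iterate}\label{sect:alg}

This section recalls GMSA and proves (\ref{eq:headline}). Given $\omega\in(0,2)$ and $\epsilon\ge0$, let $B=L+\frac1\omega D+\epsilon I$ and $C=A-B$. One iteration applies the triangle proximal operator of \cite{YZSG}, that is, it solves
\begin{equation}\label{eq:gmsa}
0\in Bx^{k+1}+Cx^k+b+\partial h(x^{k+1})
\end{equation}
by forward substitution. We define
\[
W\triangleq\tfrac{2-\omega}{\omega}D+2\epsilon I,\qquad S\triangleq L-L^T,\qquad\text{so that}\qquad -2C=W+S-A.
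\]
We always assume $W\succ0$, which is the condition $\delta>0$ of \cite{YZSG}. Then $B_{ii}>0$, and (\ref{eq:gmsa}) has a unique solution. The choice $\omega=1$, $\epsilon=0$ is exact cyclic coordinate minimization.

Our bounds use the scaled matrices $\hA=W^{-1/2}AW^{-1/2}$, $\hS=W^{-1/2}SW^{-1/2}$ and $H=I+\hS-\hA$ through the constants
\begin{equation}\label{eq:const}
K\triangleq\max(1,\|H\|),\qquad\kappa\triangleq\|\hS\|,\qquad\beta\triangleq(1+\kappa^2)^{-1/2}.
\end{equation}
The skew and symmetric parts of $H$ are $\hS$ and $I-\hA$. Hence $\kappa\le K$ and $\|\hA\|\le2K$. Since $\hA\succeq0$, all its entries are at most $\omega/(2-\omega)$ in absolute value. Taking the Frobenius norm of $\hA-\hS$ gives
\begin{equation}\label{eq:Kn}
K\le1+\sqrt2\,n\,\omega/(2-\omega).
\end{equation}
Since $\hS$ is skew, we also have $\|\lambda I+\mu\hS\|^2=\lambda^2+\mu^2\kappa^2$ for real $\lambda,\mu$. We measure optimality by the residual
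\[
\res(x)\triangleq\inf\{\|g\|_{W^{-1}}:~g\in\partial f(x)\}.
\]

\subsection{Properties of the Triangle Proximal Operator}

The first lemma is essentially Lemma 1 of \cite{YZSG} together with the descent estimate of that paper.

\begin{lemma}\label{lem:basic}
For all $k\ge0$ and $z\in\dom h$, we have $Cd^k\in\partial f(x^{k+1})$ and
\begin{gather}
f^{k+1}-f(z)\le\la Cd^k,x^{k+1}-z\ra-\tfrac12\|x^{k+1}-z\|_A^2,\label{eq:sub}\\
f^k-f^{k+1}\ge\tfrac12\|d^k\|_W^2,\label{eq:descent}\\
\res(x^{k+1})\le\tfrac K2\|d^k\|_W,\qquad\|d^k\|_W\le2\res(x^k).\label{eq:res}
\end{gather}
\end{lemma}
\begin{proof}
By (\ref{eq:gmsa}), $Cd^k-\nabla q(x^{k+1})\in\partial h(x^{k+1})$. Adding the subgradient inequality of $h$ to the exact expansion of $q$ at $x^{k+1}$ gives (\ref{eq:sub}). The choice $z=x^k$ gives (\ref{eq:descent}), because $A-2C=W+S$. The first part of (\ref{eq:res}) follows from $-2C=W^{1/2}HW^{1/2}$. The second follows from (\ref{eq:descent}) and from $f^k-f^{k+1}\le\|g\|_{W^{-1}}\|d^k\|_W$ for $g\in\partial f(x^k)$.
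\end{proof}

We shall read the trajectory backwards from its last point. For a fixed $k\ge1$ and $0\le j\le k$, we set
\[
y_j\triangleq W^{1/2}(x^{k-j}-x^k),\qquad E_j\triangleq2(f^{k-j}-f^k),\qquad v_j\triangleq y_j-y_{j-1}=-W^{1/2}d^{k-j}\quad(j\ge1).
\]
Thus $y_0=0$ and $E_0=0$, and (\ref{eq:headline}) reads $E_1\le\psi(k)E_k$.

\begin{lemma}\label{lem:back}
For $0\le i<k$ and $0\le j\le k$, it holds that
\begin{gather}
E_i-E_j\le\la Hv_{i+1},y_i-y_j\ra-\|y_i-y_j\|_{\hA}^2,\label{eq:P1}\\
E_{i+1}-E_i\ge\|v_{i+1}\|^2,\label{eq:P2}\\
\|y_j\|^2\le(\|v_1\|+\dots+\|v_j\|)^2\le jE_j.\label{eq:P3}
\end{gather}
\end{lemma}
\begin{proof}
The first two inequalities are (\ref{eq:sub}) and (\ref{eq:descent}) at iteration $k-i-1$, with $z=x^{k-j}$. The third follows from (\ref{eq:P2}) and the Cauchy-Schwarz inequality.
\end{proof}

\subsection{Convergence Analysis}

We begin with the bound that does not involve the dimension.

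\begin{theorem}[Dimension-Free Rate]\label{thm:free}
For all $k\ge1$, we have
\[
f^{k-1}-f^k\le2\Big(\frac{K+1}{K+k}\Big)^{\beta}(f^0-f^k).
\]
\end{theorem}
\begin{proof}
Define $V_j\triangleq E_j-\|y_j\|^2/(2j)$ for $1\le j\le k$. By (\ref{eq:P3}), $\frac12E_j\le V_j\le E_j$. We claim that
\begin{equation}\label{eq:mono}
V_j\ge\Big(1+\frac{\beta}{j+K-1}\Big)V_{j-1},\qquad2\le j\le k.
\end{equation}
Write $y=y_{j-1}$, $v=v_j$, $r=j/(j+K-1)\le1$ and $\gamma=\beta r$. Inequality (\ref{eq:P1}) for the pair $(j-1,0)$ gives
\begin{equation}\label{eq:anchor}
E_{j-1}\le\la(I+\hS)v,y\ra-\la\hA v,y\ra-\|y\|_{\hA}^2\le\la(I+\hS)v,y\ra+\tfrac K2\|v\|^2,
\end{equation}
since $-\la\hA v,y\ra-\|y\|^2_{\hA}\le\frac14\|v\|_{\hA}^2$ and $\|\hA\|\le2K$. Therefore
\begin{align}
jV_j-(j+\gamma)V_{j-1}
&\overset{(a)}{=}j(E_j-E_{j-1})-\gamma E_{j-1}-\tfrac12\|v\|^2-\la v,y\ra+\tfrac{1+\gamma}{2(j-1)}\|y\|^2\label{eq:identity}\\
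&\overset{(b)}{\ge}\big(j-\tfrac{1+\gamma K}{2}\big)\|v\|^2-\big\la\big((1+\gamma)I+\gamma\hS\big)v,y\big\ra+\tfrac{1+\gamma}{2(j-1)}\|y\|^2,\nonumber
\end{align}
where step $(a)$ expands $\|y_j\|^2=\|y+v\|^2$, and step $(b)$ applies (\ref{eq:P2}) and (\ref{eq:anchor}).

The squared norm of the matrix in the middle term is
\[
(1+\gamma)^2+\gamma^2\kappa^2=2(1+\gamma)-(1-r^2).
\]
Four times the product of the coefficients of $\|v\|^2$ and $\|y\|^2$ is
\[
2(1+\gamma)-(1+\gamma)\tfrac{\gamma K-1}{j-1}\overset{(c)}{\ge}2(1+\gamma)-(1+\gamma)(1-r)\overset{(d)}{\ge}2(1+\gamma)-(1-r^2),
\]
where step $(c)$ uses $\gamma\le r$ and $\frac{rK-1}{j-1}=1-r$, and step $(d)$ uses $\gamma\le r\le1$. The quadratic form is therefore nonnegative, which proves (\ref{eq:mono}).

Since $\beta\le1$, the factor in (\ref{eq:mono}) is at least $(\frac{j+K}{j+K-1})^\beta$. Multiplying over $j$ gives $E_k\ge V_k\ge\frac12(\frac{K+k}{K+1})^\beta E_1$.
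\end{proof}

\remarks \textbf{(i)} The exponent depends only on the skew part of the splitting, and $\beta\ge1-\kappa^2/2$. For a fixed $A$, it tends to one as $\omega\to0$ or $\epsilon\to\infty$. \textbf{(ii)} The quantity $j^{-\beta}V_j$ is modelled on the monotonicity formula of Weiss \cite{Weiss} for the obstacle problem. Taking an iterate as the reference point is a familiar device in last-iterate analyses of subgradient methods \cite{SZ13}.

\medskip
To reach the exponent one, we count the time scales on which the method speeds up. The next lemma is one of two ways of counting them. Its halving argument is of the kind used for basic sequences in uniformly convex spaces \cite{James}.

\begin{lemma}\label{lem:count}
Let $z_1,\dots,z_m\in\R^n$ satisfy $1/K\le\|z_s\|\le1$ and $\la(I+\hS)z_s,z_t\ra\le\frac32K\,2^{s-t}$ for all $s<t$. Then $m\le(4Kn)^{9(1+\kappa^2)}$.
\end{lemma}
\begin{proof}
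For an index set $\mathcal I$, put $Z_{\mathcal I}=\sum_{s\in\mathcal I}z_s$. Let $\mu_\nu$ be the maximum of $\|Z_{\mathcal I}\|^2$ over $|\mathcal I|\le2^\nu$, so that $\mu_0\le1$. Split a set of at most $2^{\nu+1}$ indices into an initial part and a final part, each with at most $2^\nu$ indices. Denote their sums by $Z$ and $Z'$. At most $i$ pairs across the two parts have $t-s=i$, so
\[
\la(I+\hS)Z,Z'\ra\le\tfrac32K\textstyle\sum_{i\ge1}i2^{-i}=3K.
\]
Moreover, $\|I-\beta^2(I+\hS)\|^2=(1-\beta^2)^2+\beta^4\kappa^2=1-\beta^2$. Hence $\la Z,Z'\ra\le3K+\sqrt{1-\beta^2}\,\mu_\nu$, and
\[
\mu_{\nu+1}\le(4-\beta^2)\mu_\nu+6K.
\]
As $4-\beta^2\ge3$, induction gives $\mu_\nu+3K\le4K(4-\beta^2)^\nu$. For $\nu=\lceil\log_2m\rceil$ we have $4^\nu\le4m^2$ and $(1-\beta^2/4)^\nu\le m^{-\beta^2/3}$. Thus $\|Z_{\mathcal I}\|^2\le16Km^{2-\beta^2/3}$ for every $\mathcal I$.

On the other hand, $\sum_s\|z_s\|_1\ge m/K$. For a suitable coordinate and sign, the set $\mathcal I$ of vectors having this sign in this coordinate satisfies $\|Z_{\mathcal I}\|\ge m/(2nK)$. The two estimates give $m^{\beta^2/3}\le64K^3n^2\le(4Kn)^3$.
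\end{proof}

We can now prove our main theorem.

\begin{theorem}[Rate of Optimal Order]\label{thm:main}
Define
\begin{equation}\label{eq:Theta}
\Theta\triangleq16^{1+m_*},\qquad m_*\triangleq\min\big\{(4K+1)^n,~(4Kn)^{9(1+\kappa^2)}\big\}.
\end{equation}
For all $k\ge1$ and $0\le i<k$, we have
\[
f^{k-1}-f^k\le\frac{\Theta}{k}(f^0-f^k)\qquad\text{and}\qquad\|d^k\|_W\le K\sqrt\Theta\,\|d^i\|_W.
\]
\end{theorem}
\begin{proof}
(i) \emph{Choice of scales.} Put $\sigma_j\triangleq\sqrt{E_j/j}$. The first claim is $\sigma_1^2\le\Theta\sigma_k^2$. We may assume $E_1>0$ and $\sigma_k\le\sigma_1/4$. Let $m\ge1$ be the largest integer with $\sigma_k\le4^{-m}\sigma_1$. It suffices to prove $m\le m_*$.

For $1\le s\le m$, let $j_s\in\{1,\dots,k-1\}$ be the smallest $j$ with $\sigma_{j+1}\le4^{-s}\sigma_1$. Since $E_j$ is nondecreasing, $\sigma_j\le\sqrt2\,\sigma_{j+1}$. Consequently
\[
\sigma_{j_s+1}\le4^{-s}\sigma_1<\sigma_{j_s}\le\sqrt2\cdot4^{-s}\sigma_1.
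\]
For $s<t$ it follows that $j_s<j_t$ and
\[
r_{st}\triangleq\sigma_{j_t}/\sigma_{j_s}\le\sqrt2\cdot4^{s-t}\le2^{s-t}.
\]
With $j=j_s$, define
\[
z_s\triangleq\frac{y_j}{j\sigma_j},\qquad g_s\triangleq\frac{Hv_{j+1}}{\sigma_j}.
\]
By (\ref{eq:P3}), $\|z_s\|\le1$. From $\sigma_{j+1}<\sigma_j$ and (\ref{eq:P2}) we get $\|v_{j+1}\|^2\le E_{j+1}-E_j\le\sigma_j^2$, so $\|g_s\|\le K$. Dividing (\ref{eq:P1}) for the pair $(j,0)$ by $E_j=j\sigma_j^2$ gives
\begin{equation}\label{eq:diag}
1+j_s\|z_s\|_{\hA}^2\le\la g_s,z_s\ra\le K\|z_s\|\le K.
\end{equation}

(ii) \emph{First bound on $m$.} Let $s<t$, $j=j_s$ and $j'=j_t$. We have
\[
\la Hv_{j+1},y_{j'}\ra\overset{(a)}{\le}E_{j'}+E_j(\la g_s,z_s\ra-1)\overset{(b)}{\le}E_{j'}\la g_s,z_s\ra,
\]
where step $(a)$ is (\ref{eq:P1}) for the pair $(j,j')$, and step $(b)$ uses $E_j\le E_{j'}$ and (\ref{eq:diag}). Division by $j'\sigma_j\sigma_{j'}$ yields $\la g_s,z_t\ra\le r_{st}\la g_s,z_s\ra$. Hence $\la g_s,z_s-z_t\ra\ge\frac12$, and so $\|z_s-z_t\|\ge\frac1{2K}$. The open balls of radius $\frac1{4K}$ around the $z_s$ are disjoint and lie in a ball of radius $1+\frac1{4K}$. Comparing volumes gives $m\le(4K+1)^n$.

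(iii) \emph{Second bound on $m$.} With the same notation, we derive
\[
\la Hy_j,y_{j'}\ra=\sum_{i=0}^{j-1}\la Hv_{i+1},y_{j'}\ra
\overset{(a)}{\le}jE_{j'}+K\sum_{i=0}^{j-1}\|v_{i+1}\|\|y_i\|
\overset{(b)}{\le}\big(1+\tfrac K2\big)jE_{j'},
\]
where step $(a)$ is (\ref{eq:P1}) for the pairs $(i,j')$, and step $(b)$ bounds the sum by $\frac12(\sum_{i\le j}\|v_i\|)^2\le\frac12jE_j$. Thus $\la Hz_s,z_t\ra\le(1+\frac K2)r_{st}$.

Next, $E_j\le E_{j'}$ means $j/j'\le r_{st}^2$. Together with (\ref{eq:diag}), this gives
\[
\la\hA z_s,z_t\ra\le(K-1)/\sqrt{jj'}\le(K-1)r_{st}.
\]
Adding the two estimates, we obtain $\la(I+\hS)z_s,z_t\ra\le\frac32K2^{s-t}$. Also $\|z_s\|\ge1/K$ by (\ref{eq:diag}). Lemma \ref{lem:count} now applies, and the first claim is proved.

(iv) \emph{Step lengths.} Take $x^{k+1}$ as the last point in Lemma \ref{lem:back}, and put $j=k-i$. Then $\|v_{j+1}\|=\|d^i\|_W$. By (\ref{eq:P1}) and (\ref{eq:P3}), $E_j\le K\|d^i\|_W\sqrt{jE_j}$. Applying the first claim to the run $x^{i+1},\dots,x^{k+1}$ gives $\|d^k\|_W^2\le E_1\le\Theta E_j/j\le\Theta K^2\|d^i\|_W^2$.
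\end{proof}

\remarks \textbf{(i)} By (\ref{eq:Kn}), a single constant depending on $n$ and $\omega$ works for all $A$, $b$, $h$, $\epsilon$ and $x^0$. \textbf{(ii)} Theorems \ref{thm:free} and \ref{thm:main} together give (\ref{eq:headline}). Neither requires $f$ to be bounded below. \textbf{(iii)} The second inequality replaces the monotonicity of step lengths that holds for nonexpansive iterations.

\medskip
We now state the resulting rates under the hypotheses of Theorems 1 and 3 of \cite{YZSG}, respectively.

\begin{theorem}[Last-Iterate Complexity]\label{thm:rates}
Let $\psi$ be as in (\ref{eq:headline}).

\noindent(i) If $f$ is bounded below, then $\res(x^k)=o(k^{-1/2})$, and for all $k\ge1$
\[
\tfrac4{K^2}\res(x^k)^2\le\|d^{k-1}\|_W^2\le2\psi(k)(f^0-f^*).
\]
(ii) If $k\ge2$ and some minimizer $x^*$ satisfies $\|x^j-x^*\|_W\le R$ for all $j\le k$, then
\[
\tfrac4{K^2}\res(x^k)^2\le\|d^{k-1}\|_W^2\le12K^2R^2\,\psi(k)/k.
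\]
In particular, $\res(x^k)\le\sqrt{3\Theta}\,K^2R/k$.
\end{theorem}
\begin{proof}
(i) The displayed bounds follow from (\ref{eq:headline}), (\ref{eq:descent}) and (\ref{eq:res}). Applying (\ref{eq:headline}) to the run that starts at $x^{\lfloor k/2\rfloor}$, and using $\psi(\lceil k/2\rceil)\le2\psi(k)$, we also get
\begin{equation}\label{eq:half}
\|d^{k-1}\|_W^2\le4\psi(k)\,(f^{\lfloor k/2\rfloor}-f^k).
\end{equation}
The sequence $f^k$ converges and $\psi(k)\le\Theta/k$, so the right-hand side is $o(1/k)$.

(ii) Let $G=K^2R^2$. For $j<k$, (\ref{eq:sub}) gives $u^{j+1}\le\frac12KR\|d^j\|_W$. Hence $u^1\le KR^2\le G$, and (\ref{eq:descent}) gives $u^j\ge u^{j+1}+2(u^{j+1})^2/G$. If $j\ge1$ and $u^{j+1}>G/(j+1)$, then $u^j>G(j+3)/(j+1)^2\ge G/j$. By induction, $u^j\le G/j$ for $1\le j\le k$. Insert this in (\ref{eq:half}) and use $\lfloor k/2\rfloor\ge k/3$.
\end{proof}

\remarks \textbf{(i)} As uniform bounds, the orders $(f^0-f^*)/k$ and $R^2/k^2$ are optimal already for $n=2$. Take $f=\frac12(x_1-x_2)^2+x_2$ on $[0,k]^2$, with $k\ge2$, $\omega=1$, $\epsilon=0$ and $x^0=(k,k)$. Then $x^j=(k-j+1,k-j)$ for $1\le j\le k$. Thus $\res(x^k)\ge1$, while $f^0-f^*=k$ and $R=\sqrt2k$. A similar trajectory appears in \cite{GI26}. \textbf{(ii)} Suppose that $\dom h$ has diameter $R$ in the $W$-norm. By the subgradient inequality, the duality gap $\max_z\{\la\nabla q(x),x-z\ra+h(x)-h(z)\}$ is at most $R\res(x)$. The gap of the last iterate is therefore $\mathcal{O}(R^2/k)$.

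\section{Extensions}\label{sect:ext}

This section lowers the constant for a classical family of matrices, and then removes the quadratic structure.

\subsection{When $A$ is Consistently Ordered}

Following Young \cite{Young}, $A$ is consistently ordered if there are integers $\gamma_1,\dots,\gamma_n$ such that $\gamma_i-\gamma_j=1$ whenever $i>j$ and $A_{ij}\ne0$. Examples are tridiagonal matrices and five-point stencils in the natural order. The matrix $X=\operatorname{diag}(\gamma_i)$ then satisfies $\hS=X\hA-\hA X$. One can always take $\|X\|\le n$, and $\|X\|\le1$ for a red-black ordering.

\begin{theorem}[Polynomial Constant]\label{thm:ordered}
Suppose that $\hS=X\hA-\hA X^T$ for a matrix $X$, and let $\chi=\max(1,\|X\|)$. Then Theorems \ref{thm:main} and \ref{thm:rates} hold with $\Theta=(100K\chi)^4$.
\end{theorem}
\begin{proof}
It suffices to prove $E_1\le\Theta E_k/k$, since the other statements were deduced from it. Let $Q=I+X\hA+\hA X^T$. This matrix is symmetric, and $H=Q-\hA(I+2X^T)$. With $v=v_{i+1}$, we have
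\begin{align*}
E_i&\overset{(a)}{\le}\la Qv,y_i\ra+\tfrac14\|(I+2X^T)v\|_{\hA}^2\\
&\overset{(b)}{=}\tfrac12\la Qy_{i+1},y_{i+1}\ra-\tfrac12\la Qy_i,y_i\ra-\tfrac12\|v\|^2+\tfrac14\|v\|_{\hA}^2+\|X^Tv\|_{\hA}^2,
\end{align*}
where step $(a)$ completes the square in (\ref{eq:P1}) for the pair $(i,0)$, and step $(b)$ uses $y_{i+1}=y_i+v$. Summing over $i<j$, and using $\|\hA\|\le2K$ and (\ref{eq:P2}), we get
\[
F_j\triangleq\textstyle\sum_{i<j}E_i\le\frac12\|y_j\|^2+\la\hA y_j,X^Ty_j\ra+\frac52K\chi^2E_j.
\]
Inequality (\ref{eq:P1}) for the pair $(0,j)$ gives $\|y_j\|_{\hA}^2\le E_j+K\|v_1\|\|y_j\|\le2K\sqrt j\,E_j$. Also $\|X^Ty_j\|_{\hA}^2\le2K\chi^2jE_j$. The middle term above is therefore at most $2K\chi j^{3/4}E_j$.

Let $j_0=\lceil(72K\chi)^4\rceil+1$ and $\theta_j=9K\chi j^{-1/4}$. For $j\ge j_0$ we obtain $F_j\le\frac j2(1+\theta_j)E_j$, and hence
\[
F_{j+1}=F_j+E_j\ge\big(1+\tfrac2j\big)^{1/(1+\theta_j)}F_j\ge\big(1+\tfrac2j\big)e^{-2\theta_j/j}F_j.
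\]
Moreover, $\sum_{j\ge j_0}2\theta_j/j\le72K\chi(j_0-1)^{-1/4}\le1$. For $k\ge j_0$ this gives
\[
kE_k\ge F_k\ge\frac{k(k+1)}{e\,j_0(j_0+1)}F_{j_0}\ge\frac{k(k+1)(j_0-1)}{e\,j_0(j_0+1)}E_1\ge\frac{k^2}{3j_0}E_1.
\]
For $k<j_0$, the bound $E_1\le3j_0E_k/k$ follows from $E_1\le E_k$. Finally, $3j_0\le(100K\chi)^4$.
\end{proof}

\subsection{When the Smooth Term is General}

Most of Section \ref{sect:alg} needs only the sufficient decrease and relative error conditions of Attouch, Bolte and Svaiter \cite{ABS13}.

\begin{theorem}[General Descent Sequences]\label{thm:general}
Let $f$ be any closed proper convex function on $\R^n$, and let $\delta>0$ and $K\ge1$. Suppose that a sequence in $\dom f$ satisfies, for all $k$,
\[
f^k-f^{k+1}\ge\tfrac\delta2\|d^k\|^2,\qquad\|g^{k+1}\|\le\tfrac{K\delta}2\|d^k\|\quad\text{for some }g^{k+1}\in\partial f(x^{k+1}).
\]
Then the inequality in (\ref{eq:headline}) and Theorem \ref{thm:rates} hold with $W=\delta I$, $\Theta=16^{1+(4K+1)^n}$ and
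\[
\psi(k)=\min\big\{2\big(\tfrac2{k+1}\big)^{2/(5K)},~\Theta/k\big\}.
\]
\end{theorem}
\begin{proof}
Lemma \ref{lem:back} holds with $\hA=0$ and with $Hv_{i+1}$ replaced by $2g^{k-i}/\sqrt\delta$, a vector of norm at most $K\|v_{i+1}\|$. Parts (i) and (ii) of the proof of Theorem \ref{thm:main} use nothing else, and they give the term $\Theta/k$.

For the other term, take $\gamma=2/(5K)$ in (\ref{eq:identity}) and use $E_{j-1}\le K\|v\|\|y\|$:
\[
jV_j-(j+\gamma)V_{j-1}\ge(j-\tfrac12)\|v\|^2-\tfrac75\|v\|\|y\|+\tfrac1{2(j-1)}\|y\|^2\ge0,
\]
since $(7/5)^2<2$. Hence $V_k\ge(\frac{k+1}2)^\gamma V_1$. The proof of Theorem \ref{thm:rates} carries over, with the subgradient inequality in place of (\ref{eq:sub}).
\end{proof}

\remarks Let $q$ be convex with an $\ell$-Lipschitz gradient, and let $h$ be convex and separable over $P$ blocks. Consider the block proximal gradient method with step $1/\ell$, which visits each block once per sweep in an order that may vary. The descent lemma gives the first condition with $\delta=\ell$. Block $i$ of a subgradient at $x^{k+1}$ is $\nabla_iq(x^{k+1})-\nabla_iq(\tilde x)-\ell d^k_i$, where $\tilde x$ is the point from which block $i$ was updated. Since $\|x^{k+1}-\tilde x\|\le\|d^k\|$, the second condition holds with $K=2(1+\sqrt P)$.

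\section{Worst-Case Examples}\label{sect:lower}

This section shows that the small exponent in Theorem \ref{thm:free} and the large constant in Theorem \ref{thm:main} reflect the actual behavior of exact cyclic coordinate minimization. In the examples, a chain of variables cross kinks of $h$ one after another. Each crossing sets the next variable moving at about twice the speed, while the remaining time shrinks by a factor slightly larger than four.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $\omega=1$, $\epsilon=0$, and let $p\ge16$ be an integer. There are $c>0$ and $N_0$, depending only on $p$, with the following property. For every $N\ge N_0$ there are an instance of (\ref{eq:main}) and a point $x^0$ such that:

\noindent(i) $W=I$, $\kappa\le4p$, $K\le8p$, and $n$ has order $\log N$ for fixed $p$;

\noindent(ii) each $h_i$ is piecewise linear on a compact interval, $\dom h$ has diameter at most $R=12N$, $f^0-f^*\le12N$, and $\|d^0\|\le2$;

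\noindent(iii) $\|d^N\|^2\ge c\,\max\{N^{1-8/p},~2^{n/(2p+1)}\}$.
\end{theorem}
\begin{proof}
We use a small number $\eta>0$, which will depend only on $p$, and an integer $J\ge1$, which is chosen in Step 3.

\emph{Step 1: the matrix.} Let $a_0,a_1,\dots,a_{4p}\in\R^2$ run around the unit square
\[
(0,0)\to(1,0)\to(1,1)\to(0,1)\to(0,0)
\]
in steps of length $1/p$. We take $b=0$ and $A=M^TM$. The columns of $M$ are unit vectors in a space with coordinates $(\xi,\zeta)=(\xi_0,\dots,\xi_J,\zeta_1,\dots,\zeta_J)$, in the following order.

First come the groups $j=J,J-1,\dots,1$. Group $j$ has $4p$ columns. Its $i$-th column is the normalization of the vector that equals $(\sqrt\eta\,a_i,1)$ in the coordinates $(\xi_{j-1},\xi_j,\zeta_j)$ and is zero elsewhere. The variables of these groups have zero penalty. Then come the coordinate vectors of $\xi_0,\dots,\xi_J$, whose variables we call $z_0,\dots,z_J$.

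Thus $n=(4p+1)J+1$ and $W=D=I$. The absolute off-diagonal sum of a row of $A$ is at most $4p-1+8p\eta+2\sqrt\eta$ for a group variable, and at most $8p\sqrt\eta$ for a variable $z_j$. Both are at most $4p$ for small $\eta$. Since $H=-2L^T$, we get $\kappa\le4p$ and $K\le8p$.

\emph{Step 2: the effect of the groups.} Minimizing over an unpenalized variable projects $Mx$ onto the hyperplane orthogonal to its column. Suppose that $\zeta_j=0$ when group $j$ starts, and write $\pi=(\xi_{j-1},\xi_j)$. After the $i$-th update of the group we have $\zeta_j=-\sqrt\eta\la a_i,\pi\ra$, and this also holds for $i=0$. The $i$-th update therefore multiplies $\pi$ by
\[
I-\eta\,\frac{a_i(a_i-a_{i-1})^T}{1+\eta\|a_i\|^2}.
\]
The whole group returns $\zeta_j$ to zero and multiplies $\pi$ by $I-\eta\Gamma$, where
\[
\Gamma=\sum_{i=1}^{4p}a_i(a_i-a_{i-1})^T+\mathcal{O}(\eta)=\begin{pmatrix}1/p&1\\-1&1/p\end{pmatrix}+\mathcal{O}(\eta).
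\]
Implied constants depend only on $p$. All groups together map $(\xi,0)$ to $(U\xi,0)$, for a matrix $U$ with $\|U\|\le1$.

Let $s\in\R^{J+1}$ satisfy $0\le s_j\le2^j$. In the computation of $Us$, let $s'_j$ be the value of entry $j$ just before group $j$ acts. Then $s'_J=s_J$ and
\[
s'_j=s_j-\eta(\Gamma_{11}s_j+\Gamma_{12}s'_{j+1})\quad(1\le j<J),\qquad
(Us)_j=s'_j-\eta(\Gamma_{21}s_{j-1}+\Gamma_{22}s'_j)\quad(1\le j\le J).
\]
If $\eta\le\frac1{10}$ and the entries of $\Gamma$ are at most $2$ in absolute value, downward induction gives $|s'_j-s_j|\le10\eta2^j$. Hence $(Us-s)_j=\eta(s_{j-1}-\frac2ps_j-s_{j+1})+\mathcal{O}(\eta^22^j)$ for $1\le j<J$. We now fix $\eta\le1/(4p)$, independently of $J$, so small that all the above holds and
\begin{align}
(Us-s)_j&\ge\eta\big(s_{j-1}-s_{j+1}-\tfrac3p2^j\big)&&\text{for }1\le j<J,\label{eq:L1}\\
(Us)_j&\ge\tfrac\eta2s_{j-1}&&\text{if }1\le j\le J\text{ and }s_j=\dots=s_J=0.\label{eq:L2}
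\end{align}

\emph{Step 3: the penalties.} Put $\rho=4/(1-8/p)$, $\ell=\lceil4/\eta\rceil$ and $N_0=p\ell$. Let $\tau_0=N$ and $\tau_{j+1}=\lfloor\tau_j/\rho\rfloor$, and let $J$ be the first index with $\tau_J<N_0$. Set $t_j=N-\tau_j$. Using $\rho\ge4$ and $\tau_j+2\le\rho(\tau_{j+1}+2)$, we have
\begin{equation}\label{eq:times}
\tau_j\le4^{-j}N,\qquad N\le\rho^J(N_0+2),\qquad t_j+\ell\le t_{j+1}\quad(j<J).
\end{equation}
In particular $J$ has order $\log N$, which completes (i).

Define $w^k,s^k\in\R^{J+1}$ recursively by $w^0=0$ and $w^{k+1}=w^k+Us^k-s^k$. Here $s^k_0=1$, $s^k_J=0$ and, for $0<j<J$,
\[
s_j^k=0\quad(k\le t_j),\qquad s^k_j=\min\{2^j,(w_j^k-c_j)_+\}\quad(k>t_j),\qquad c_j\triangleq w_j^{t_j}.
\]
By (\ref{eq:L2}), $w_j^k$ is nondecreasing for $0\le k\le t_j$. So $c_j\ge0$, and the second formula for $s_j^k$ is in fact valid for all $k$.

Give $z_0$ the penalty $z_0$, give $z_J$ the penalty zero, and give $z_j$ the penalty $2^j(z_j-c_j)_+$ for $0<j<J$. The proximal map of these penalties sends $w^k$ to $w^k-s^k$. Start with all group variables equal to zero and $z^0=-s^0$. We claim that the iterates satisfy
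\[
Mx^k=(-s^k,0),\qquad z^k=w^k-s^k.
\]
This holds for $k=0$. If it holds for $k$, then $Mx=(-Us^k,0)$ after the group updates. The columns of the $z$-variables are orthonormal, so $z^{k+1}$ is the proximal point of $z^k+Us^k=w^{k+1}$. This point is $w^{k+1}-s^{k+1}$. The new value of $\xi$ is $-Us^k+z^{k+1}-z^k=-s^{k+1}$, as claimed.

\emph{Step 4: growth of the steps.} We show by induction on $j<J$ that
\begin{equation}\label{eq:sat}
s_j^k=2^j\qquad\text{for }t_j+\ell\le k\le N.
\end{equation}
This is clear for $j=0$. Let $j\ge1$ and $t_j\le k\le N$. By (\ref{eq:times}) and the induction hypothesis, $s^k_{j-1}=2^{j-1}$. Also $s^k_{j+1}\le2^{j+1}$, and $s^k_{j+1}=0$ for $k\le t_{j+1}$. Summing (\ref{eq:L1}) gives
\[
w_j^k-c_j\ge\eta2^j\phi(k),\qquad\phi(k)\triangleq\big(\tfrac12-\tfrac3p\big)(k-t_j)-2(k-t_{j+1})_+.
\]
The function $\phi$ is concave, and
\[
\phi(t_j+\ell)\ge\tfrac\ell4\ge\tfrac1\eta,\qquad\phi(N)\ge\big(\tfrac12-\tfrac3p-\tfrac2\rho\big)\tau_j=\tfrac{\tau_j}p\ge\tfrac1\eta.
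\]
Thus $w_j^k-c_j\ge2^j$ for $t_j+\ell\le k\le N$, which proves (\ref{eq:sat}). By (\ref{eq:L2}),
\[
\|d^N\|\ge z_J^{N+1}-z_J^N=(Us^N)_J\ge\eta2^{J-2}.
\]
Since $-\ln(1-t)\le t\ln4$ on $[0,\frac12]$, we have $\ln4/\ln\rho\ge1-8/p$. So (\ref{eq:times}) gives $4^J\ge N^{1-8/p}/(N_0+2)$. Moreover $n\le(4p+2)J$, so $4^J\ge2^{n/(2p+1)}$. This proves (iii).

\emph{Step 5: the domain.} By Pythagoras' theorem, the squared moves of the group variables in iteration $k$ add up to $\|s^k\|^2-\|Us^k\|^2$. The $z$-variables move by $Us^k-s^{k+1}$. Hence $\|d^k\|\le2\|s^k\|+\|s^{k+1}\|$, and
\[
\sum_{k=0}^N\|d^k\|\le3\sum_{k=0}^{N+1}\|s^k\|_1\le3\sum_{j<J}2^j(\tau_j+2)\le12N.
\]
Now add to $h$ the indicator of the smallest box containing $x^0,\dots,x^{N+1}$. These iterates do not change, because the solution of each scalar subproblem remains feasible. Side $i$ of the box has length at most $\sum_{k\le N}|d_i^k|$, so its diameter is at most $12N$ by the triangle inequality.

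Finally, $s^0$ is a subgradient of the penalties at $z^0$. Adding it to $\nabla q(x^0)=M^T(-s^0,0)$ gives a subgradient of $f$ that is supported on group $1$ and has norm at most $\sqrt{4p\eta}\le1$. Convexity gives $f^0-f^*\le12N$, and (\ref{eq:res}) gives $\|d^0\|\le2$. This proves (ii).
\end{proof}

\remarks \textbf{(i)} By (\ref{eq:res}), these instances satisfy
\[
4\res(x^N)^2\ge\|d^N\|^2\ge\max\Big\{\frac{c\,(f^0-f^*)}{12\,N^{8/p}},~\frac{c\,R^2}{144\,N^{1+8/p}}\Big\}.
\]
Over the class $K\le8p$, the best exponent that can replace $\beta$ with a dimension-free constant therefore lies between $1/(8p+1)$ and $8/p$. In particular, the last iterate is polynomially slower than the best iterate when the dimension is unrestricted. \textbf{(ii)} Taking $p=16$, any constant $\Theta$ valid for all instances with $K\le128$ is at least $\frac c{24}2^{n/33}$ for infinitely many $n$. On this class, (\ref{eq:Theta}) is the exponential of a polynomial in $n$. \textbf{(iii)} Step 2 relies on the known fact that many projections onto nearby subspaces can turn a vector with little loss of norm; see, for example, \cite{KP17}.

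\section{Conclusions}

We have shown that the last iterate of GMSA attains residual rates of optimal order in every fixed dimension, under the hypotheses of the original convergence and complexity theorems. When the dimension is unrestricted, the gain in the exponent over the previous bound has order exactly $1/K$. Our results concern the residual, the step length and the duality gap; the $\mathcal{O}(1/k)$ rate for objective values is unchanged. The lower bounds are proved for $\omega=1$ and $\epsilon=0$. The exact dimension-free exponent and the exact growth of the best $\Theta$ remain open.

\end{document}
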